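# Active Learning by Prediction Uncertainty: A Short Proof of the Risk and Label Complexity Guarantees

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of [Anonymous, 2024], which bounds the excess risk and the expected number of labels of the active learning algorithm IWAL-PU. The proof uses one tail bound, in one direction, against the optimal predictor alone. A single inequality then shows that this predictor is never discarded, that the output is accurate, and that few labels are requested. The theorem as printed omits two scale factors, and we show that it is false without them. We prove it with these factors restored, for the same algorithm and under the same assumptions, with the risk bound improved from $2r_T$ to $r_T$. For a sampling rule of the form used inside the original proof, we obtain the printed constants exactly.

## 1 INTRODUCTION

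When features are cheap and labels are expensive, a learner should pay for a label only if it helps to separate the predictors still under consideration. The IWAL-PU algorithm of [Anonymous, 2024] requests a label with probability proportional to the spread of the surviving predictions. It reweights the observed losses and discards every predictor that trails the leader by more than a slackness $r_t$. Theorem 1 of that paper bounds the risk and label complexity of this procedure, and it underlies the paper's results on contextual stochastic linear optimization.

The analysis looks circular. Reweighted loss differences are bounded only among surviving predictors, yet such a bound is needed to show that the optimal predictor $h^*$ survives. Earlier proofs handle this by controlling all pairs of survivors, or by placing concentration inside an induction on time. How much of this is needed? It suffices to exclude one kind of event: a survivor looks much better relative to $h^*$ than it really is, at an iteration when $h^*$ is still present.

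We establish the following results.

- We prove the risk and label guarantees of IWAL-PU from Hoeffding's lemma and Markov's inequality (Theorem 1).
- We recover the printed constants when labels are sampled according to the error bound function $\phi$, as they are in the original proof (Theorem 2).
- We show that, for IWAL-PU itself, the printed statement fails at every value of the label radius (Proposition 1). It therefore cannot be proved verbatim. Of our two scale factors, one is optimal and the other is optimal up to a factor of two.

### 1.1 Related work

The closest work, and the simplest earlier argument we know, is that of Beygelzimer et al. [2009, Sections 4.1 and 5]. The elimination scheme is theirs. So are two ideas on which we rely: sampling in proportion to disagreement bounds the reweighted differences, and the triangle inequality through $h^*$ bounds the sampling probability. Their proof establishes a two-sided deviation bound for all pairs of survivors, shows that $h^*$ survives, and then estimates the risk. Their slackness is at least $\sqrt2$ times ours after normalization, so their theorem does not directly give the one below.

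Fixing $h^*$ as the comparator, and bounding a deviation jointly with an event that controls the weights, both appear in Beygelzimer et al. [2010] for an algorithm without elimination. Our Lemma 1 is the exponential moment argument of Hoeffding [1963] and Azuma [1967] with an indicator inserted. Cortes et al. [2019] sharpen the elimination rule, and Wan et al. [2026] study a related scheme based on directional uncertainty. Both concern different algorithms.

Our gain comes from removing steps, and we claim no new concentration technique. The table summarizes the differences.

| | [Anonymous, 2024] | [Beygelzimer et al., 2009] | This paper |
|---|---|---|---|
| Union bound | all pairs, both tails | all pairs, both tails | single predictors, one tail |
| Concentration inside an induction | yes | no | no |
| Survival of $h^*$ and risk bound | separate arguments | separate arguments | one inequality |
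| Local error bound used for the risk | yes | no | no |

Both earlier proofs also apply Azuma's inequality to predictors chosen from a random confidence set. Making this rigorous takes a stopping argument, which they leave implicit. The indicator in Lemma 1 takes care of this point.

## 2 GUARANTEES FOR IMPORTANCE-WEIGHTED ACTIVE LEARNING

We first fix the setting and the algorithm, and then state and prove the theorem.

### 2.1 Preliminaries

The pairs $(x_t,c_t)\in\mathcal X\times\mathcal C$, with $\mathcal C\subseteq\mathbb R^d$, are independent and identically distributed. Let $\mathcal H$ be a finite class of predictors $h:\mathcal X\to\mathbb R^d$, and let $\ell$ be a nonnegative loss with finite risks $R_\ell(h):=\mathbb E[\ell(h(x),c)]$. Let $h^*$ minimize the risk over $\mathcal H$, and write $\Delta(h):=R_\ell(h)-R_\ell(h^*)\ge0$. The scales of the labels and of the predictions are

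$$\rho:=\max_{c\in\mathcal C}\|c\|>0,\qquad D:=\sup_{x\in\mathcal X}\max_{h,h'\in\mathcal H}\|h(x)-h'(x)\|.$$

We use **Hoeffding's lemma** [Hoeffding, 1963]: if $|Y|\le B$, then $\mathbb E[e^{\lambda(\mathbb EY-Y)}]\le e^{\lambda^2B^2/2}$ for all real $\lambda$. Appendix A recalls its short proof.

### 2.2 The IWAL-PU algorithm

**Algorithm 1** (IWAL-PU, [Anonymous, 2024]). Start with $H_0=\mathcal H$. At iteration $t=1,2,\dots$:

1. Observe $x_t$ and set $p_t=\min\{1,\ \rho^{-1}\max_{h,h'\in H_{t-1}}\|h(x_t)-h'(x_t)\|\}$.
2. Using fresh randomness, draw $Q_t\sim\mathrm{Bernoulli}(p_t)$. Request $c_t$ if $Q_t=1$.
3. Let $\hat\ell^t(h)=\frac1t\sum_{s\le t}\frac{Q_s}{p_s}\ell(h(x_s),c_s)$, where terms with $Q_s=0$ are zero.
4. Choose $h_t\in\arg\min_{h\in H_{t-1}}\hat\ell^t(h)$, and put $\hat\Delta_t(h)=\hat\ell^t(h)-\hat\ell^t(h_t)$.
5. Set $H_t=\{h\in H_{t-1}:\hat\Delta_t(h)\le r_t\}$.

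The number of labels is $n_T:=\sum_{t\le T}Q_t$. We write $\mathcal F_t$ for the $\sigma$-field generated by $(x_s,c_s,Q_s)_{s\le t}$.

In step 1, the original listing writes $H_t$, which has not yet been computed, so we read it as the current set $H_{t-1}$. The listing also has no truncation at 1, and so presumes $D\le\rho$. In that case our truncation has no effect.

### 2.3 Risk and label complexity analysis

The following is Assumption 1 of [Anonymous, 2024].

**Assumption 1.**

1. *(Lipschitz property) There is $L>0$ such that $|\ell(u,c)-\ell(v,c)|\le L\|u-v\|$ for all $c\in\mathcal C$ and all values $u,v$ taken by predictors in $\mathcal H$.*
2. *(Local error bounds) There is a function $\phi\ge0$, nondecreasing in its first argument and with $\phi(0,x)=0$, such that $\Delta(h)\le\epsilon$ implies $\|h(x)-h^*(x)\|\le\phi(\epsilon,x)$ for all $h\in\mathcal H$ and $x\in\mathcal X$.*

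Put $\bar\phi(\epsilon):=\sup_x\phi(\epsilon,x)$. For $\delta\in(0,1]$ and a scale $B>0$, define

$$r_t:=2B\sqrt{\frac{\ln(2t|\mathcal H|/\delta)}{t}}.\tag{1}$$

The *printed statement* of [Anonymous, 2024, Theorem 1] takes $B=L$ and asserts that

$$\mathbb P\big(\Delta(h_T)\le2r_T\text{ for all }T\big)\ge1-\delta,\qquad \mathbb E[n_T]\le\sum_{t=1}^T\bar\phi(2r_t)+\delta T\ \text{ for all }T.\tag{2}$$

These bounds overlook that $p_t$ is divided by $\rho$, and that it measures a diameter whereas $\phi$ bounds a radius. Theorem 1 accounts for both facts.

**Theorem 1 (Risk and label complexity of IWAL-PU).** *Under Assumption 1, run Algorithm 1 with the slackness (1) for any finite $B\ge L\max\{\rho,D\}$.*

- *(a) With probability at least $1-\delta$, we have $\Delta(h_T)\le r_T$ for all $T\ge1$.*
- *(b) For all $T\ge1$, we have $\mathbb E[n_T]\le\frac2\rho\sum_{t=1}^T\bar\phi(2r_t)+\delta T$.*

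In the original setting $D\le\rho$, one may take $B=L\rho$. If also $\rho\le1$, the printed choice $B=L$ is allowed. The rates are those of the original theorem: if $\bar\phi(\epsilon)=O(\sqrt\epsilon)$ and $\delta=T^{-2}$, the excess risk is $\tilde O(T^{-1/2})$ with $\tilde O(T^{3/4})$ expected labels. We do not need $\mathcal H$ to be well-specified.

#### 2.3.1 Proof of Theorem 1

The amount by which the sample understates the excess risk of $h$ is

$$G_t(h):=\Delta(h)-\big(\hat\ell^t(h)-\hat\ell^t(h^*)\big).$$

The next lemma holds for any rule that computes $p_t\in[0,1]$ from the past and $x_t$.

**Lemma 1.** *Fix $h\in\mathcal H$. Let $A_1\supseteq A_2\supseteq\cdots$ be events such that $A_t\in\mathcal F_{t-1}$ and $L\|h(x_t)-h^*(x_t)\|\le Bp_t$ on $A_t$. Then, for all $t\ge1$ and $\epsilon>0$,*

$$\mathbb P\big(A_t\cap\{G_t(h)>\epsilon\}\big)\le e^{-t\epsilon^2/(2B^2)}.$$

*Proof of Lemma 1.* Let $Y_t=\frac{Q_t}{p_t}\big(\ell(h(x_t),c_t)-\ell(h^*(x_t),c_t)\big)$, so that $tG_t(h)=\sum_{s\le t}(\Delta(h)-Y_s)$. On $A_t$, the loss difference is at most $Bp_t$ in absolute value, and in particular it vanishes when $p_t=0$. Hence, on $A_t$, we have $|Y_t|\le B$ and $\mathbb E[Y_t\mid\mathcal F_{t-1}]=\Delta(h)$.

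Put $\lambda=\epsilon/B^2$, $m_0=1$ and $m_t=\mathbb E[\mathbf 1_{A_t}e^{\lambda tG_t(h)}]$. Conditioning on $\mathcal F_{t-1}$, applying Hoeffding's lemma, and using that the events decrease, we get $m_t\le e^{\lambda^2B^2/2}m_{t-1}$. By Markov's inequality, the probability is at most $e^{-\lambda t\epsilon}m_t\le e^{-t\epsilon^2/(2B^2)}$. □

We also record two numerical facts about (1). They, and the fraction $\frac78$ below, serve only to obtain the index $t$ rather than $t-1$ in part (b):

$$B\le2r_t\quad(1\le t\le8),\qquad \tfrac{15}{8}r_{t-1}\le2r_t\quad(t\ge9).\tag{3}$$

The first holds because $16\ln2>8$. The second holds because $r_{t-1}/r_t\le\sqrt{9/8}<16/15$.

*Proof of Theorem 1.* For each $h\in\mathcal H$, the events $A_t(h):=\{h,h^*\in H_{t-1}\}$ satisfy the hypothesis of Lemma 1, by step 1 and the choice of $B$. Let $E$ be the event that there is no pair $(h,t)$ for which $A_t(h)$ occurs and $G_t(h)>\frac78r_t$. Since $2(\frac78)^2\ge\frac32$ and $\sum_{t\ge1}t^{-3/2}<2.7<2^{3/2}$,

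$$\mathbb P(E^c)\le|\mathcal H|\sum_{t\ge1}\Big(\frac{\delta}{2t|\mathcal H|}\Big)^{3/2}\le\delta.\tag{4}$$

On $E$, at any iteration with $h^*\in H_{t-1}$, the bound on $G_t$ reads

$$\boxed{\ \Delta(h)+\hat\Delta_t(h^*)\le\hat\Delta_t(h)+\tfrac78r_t\quad\text{for all }h\in H_{t-1}.\ }\tag{5}$$

Both terms on the left are nonnegative.

**Part (a).** Take $h=h_t$ in (5). Since $\hat\Delta_t(h_t)=0$, each term on the left is at most $r_t$. Thus $\Delta(h_t)\le r_t$ and $h^*\in H_t$. As $h^*\in H_0$, these conclusions and (5) hold on $E$ at every iteration.

**Part (b).** On $E$, inequality (5) gives $\Delta(h)\le\frac{15}8r_t$ for all $h\in H_t$. Also, $\Delta(h)\le LD\le B$ for all $h\in\mathcal H$. By (3), every $h\in H_{t-1}$ therefore has $\Delta(h)\le2r_t$, so $h(x_t)$ lies within $\bar\phi(2r_t)$ of $h^*(x_t)$. The triangle inequality gives $p_t\le\frac2\rho\bar\phi(2r_t)+\mathbf 1_{E^c}$. Since $\mathbb E[n_T]=\sum_{t\le T}\mathbb E[p_t]$, the claim follows from (4). □

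## 3 THE PRINTED CONSTANTS UNDER SAMPLING BY $\phi$

The original proof does not use step 1 of the algorithm. It treats a value of $\phi$ as the sampling probability, dividing by $\phi(2r_{t-1},x_t)$ in part (a) and charging $\bar\phi(2r_t)$ per iteration in part (b). If $\phi$ is known and can serve as a probability, our argument gives (2) for sampling of this kind.

**Theorem 2 (Sampling by the local error bound).** *Suppose that Assumption 1 holds with a measurable $\phi\le1$. Take $B=L$ in (1), and replace step 1 by $p_t=\phi(2r_t,x_t)$. Then (2) holds, even with $r_T$ in place of $2r_T$ in the risk bound and without the term $\delta T$.*

Only the events $A_t(h)$ change. The details are in Appendix A.

## 4 EXAMPLES SHOWING THAT THE SCALE FACTORS ARE NEEDED

In both examples, $\mathcal X$ is a single point and $c$ is uniform on $\{-\rho,\rho\}$. We have $D=\rho$, so truncation plays no role. We also have $h^*=0=\mathbb E[c]$, so the class is well-specified, as [Anonymous, 2024] requires.

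**Example 1 (The factor $2/\rho$ is optimal).** Let $\mathcal H=\{-\rho/2,0,\rho/2\}$ and $\ell(u,c)=(u-c)^2$. Then $\Delta(u)=u^2$, and Assumption 1 holds with $L=3\rho$ and $\phi(\epsilon,x)=\min\{\sqrt\epsilon,\rho/2\}$.

Fix $T$ and $B$. For all small $\delta$, we have $r_t\ge L\rho$ for every $t\le T$. While all three predictors survive, $p_t=1$ and their empirical losses differ by at most $L\rho$. Thus none is discarded by iteration $T$, and $n_T=T$. However, for any $0\le\kappa<2/\rho$ and all small $\delta$,

$$\kappa\sum_{t=1}^T\bar\phi(2r_t)+\delta T\le\Big(\frac{\kappa\rho}2+\delta\Big)T<T.\qquad\square$$

**Example 2 (The scale $B$ must exceed $L\rho/2$).** Let $\mathcal H=\{0,\rho\}$ and $\ell(u,c)=(u-c)_++0.9\,(c-u)_+$. The two risks are $0.95\rho$ and $\rho$, so Assumption 1 holds with $L=1$ and $\phi(\epsilon,x)=20\epsilon$. Take any $B\le\rho/2$ and $\delta=2^{-65}$. Then

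$$r_{64}\le\rho\sqrt{\tfrac{73}{64}\ln2}<0.9\rho.$$

With probability $2^{-64}=2\delta$, the first 64 labels all equal $\rho$. On this event, at each iteration $t\le64$ that starts with both predictors, $p_t=1$ and $\hat\Delta_t(h^*)=0.9\rho$. Hence $h^*$ is discarded by iteration 64. From then on $\Delta(h_T)=\rho/20$, which exceeds $2r_T$ for large $T$. The risk guarantee therefore fails with probability at least $2\delta$. □

**Proposition 1.** *For every $\rho>0$, there are an instance satisfying Assumption 1 and a value $\delta\in(0,1]$ for which Algorithm 1 with $B=L$ violates (2).*

*Proof of Proposition 1.* For $\rho<2$, use Example 1 with $\kappa=1$. For $\rho\ge2$, use Example 2, where $B=L=1\le\rho/2$. □

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

Once its scale factors are restored, the main guarantee for IWAL-PU follows from inequality (5), which needs only a one-sided comparison of each predictor with $h^*$ while both survive. The constant in the label bound is optimal. For $D\le\rho$, the smallest universally valid ratio $B/(L\rho)$ lies between $1/2$ and $1$, and we have not determined it.

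## REFERENCES

Anonymous. 2024. Active Learning by Prediction Uncertainty: Applications in Contextual Stochastic Linear Optimization. Submission 1653 to the *25th ACM Conference on Economics and Computation (EC'24)*.

Kazuoki Azuma. 1967. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal* 19, 3, 357–367.

Alina Beygelzimer, Sanjoy Dasgupta, and John Langford. 2009. Importance weighted active learning. In *Proceedings of the 26th International Conference on Machine Learning*. 49–56. Section numbers refer to arXiv:0812.4952.

Alina Beygelzimer, Daniel Hsu, John Langford, and Tong Zhang. 2010. Agnostic active learning without constraints. *Advances in Neural Information Processing Systems* 23. arXiv:1006.2588.

Corinna Cortes, Giulia DeSalvo, Claudio Gentile, Mehryar Mohri, and Ningshan Zhang. 2019. Active learning with disagreement graphs. In *Proceedings of the 36th International Conference on Machine Learning*. 1379–1387.

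Wassily Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 301, 13–30.

Beichen Wan, Mo Liu, Paul Grigas, and Zuo-Jun Max Shen. 2026. Decision-Focused Sequential Experimental Design: A Directional Uncertainty-Guided Approach. arXiv:2602.05340.

## A COMPLEMENTARY PROOFS

*Proof of Hoeffding's lemma (standard).* The function $\psi(\lambda)=\ln\mathbb E[e^{\lambda(\mathbb EY-Y)}]$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Y$ under an exponentially tilted law, which is at most $B^2$ because $|Y|\le B$. Taylor's theorem gives $\psi(\lambda)\le\lambda^2B^2/2$. □

*Proof of Theorem 2.* The label bound follows at once from $p_t\le\bar\phi(2r_t)$. For the risk bound, use the events

$$A_t(h):=\{h,h^*\in H_{t-1}\text{ and }\Delta(h)\le2r_s\text{ for all }1\le s\le t\}.$$

They decrease in $t$ and belong to $\mathcal F_{t-1}$. On $A_t(h)$ we have $\|h(x_t)-h^*(x_t)\|\le\phi(2r_t,x_t)=p_t$. Hence Lemma 1 applies with $B=L$, and the event $E$ defined from these events satisfies (4). Moreover, $\|h(x)-h^*(x)\|\le\phi(\Delta(h),x)\le1$, so $\Delta(h)\le L=B$ for every $h\in\mathcal H$.

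We claim that, on $E$, the event $A_t(h)$ occurs for every $t$ and every $h\in H_{t-1}$. For $t=1$, this follows from $B\le2r_1$. If the claim holds at $t$, then (5) holds at $t$. As in the proof of Theorem 1, this gives $\Delta(h_t)\le r_t$, $h^*\in H_t$, and $\Delta(h)\le\min\{B,\frac{15}8r_t\}$ for all $h\in H_t$. By (3), the last quantity is at most $2r_{t+1}$, which proves the claim at $t+1$. Thus $\Delta(h_T)\le r_T$ for all $T$ on $E$. □
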